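\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Global Recovery by Iteratively Linearized Reweighted Total Variation from a Nearly Optimal Number of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the recovery of a signal with $N$ entries and at most $s$ jumps from linear measurements. Reweighted methods for nonconvex total variation (TV) are known to reach critical points, but this does not show that they find the signal where convex TV fails. We prove such a guarantee for a linearized reweighted method whose subproblems are convex TV denoising problems and whose weights are evaluated at a rounded iterate. On every connected graph, $O(s\log^2N)$ Gaussian measurements suffice for linear convergence to the true signal, uniformly over all signals and stably under noise. On a path, convex TV needs order $\sqrt{sN}$ measurements. For two-dimensional images, we show that one reweighting per iteration, without rounding, attains the optimal order $s\log(N/s)$.
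\end{abstract}

\section{Introduction}
Recovering a piecewise constant signal $x$ from data $b=\Psi x+\xi$ is a basic task in imaging and statistics. A common model for it is
\begin{equation}\label{model}
\min_u\Big\{\frac12\|\Psi u-b\|_2^2+\sigma\sum_e g\big(|Tu|_e/\varepsilon\big)\Big\},
\end{equation}
where $\Psi\in\R^{m\times N}$, $T$ is the discrete gradient, $|Tu|_e=|(Tu)_e|$, and $g$ is concave. The choice $g(t)=t$ gives convex TV, and $g(t)=(1+t)^q$ gives the $\mathrm{TV}^q_\varepsilon$ model \cite{HW}.

Iteratively reweighted methods replace $g$ by its tangent at the current point and solve a weighted TV problem. Cand\`es, Wakin and Boyd \cite{CWB} observed that this can recover an image from fewer measurements than convex TV. Sun, Jiang, Cheng and Zhu \cite{SJCZ} combined reweighting with linearization of a quadratic term in their ILR-ADMM, and applied it to $\mathrm{TV}^q_\varepsilon$ restoration. Recent experiments again favor concave penalties \cite{MRV}.

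The available theory explains only part of this advantage. The results of \cite{ODBP,SJCZ} give convergence to a critical point, which may be far from $x$. Recovery theorems for nonconvex TV, such as \cite{LCGHY}, concern global minimizers. For ordinary sparsity, reweighting is known to reduce bias \cite{Zhang} and to improve recovery thresholds by a constant factor \cite{KXAH}. We know of no earlier uniform recovery theorem in which reweighted TV lowers the \emph{order} of the number of measurements. This paper proves one.

\subsection{Motivating example and problem formulation}
We first describe the obstacle met by convex TV, and then state the assumptions.

\subsubsection{A motivating example: the limits of a single threshold}
Let $x$ be a one-dimensional signal with $s$ jumps and let $\Psi$ be Gaussian. Cai and Xu \cite{CX} proved that, once $s$ exceeds a constant, TV minimization needs order $\sqrt{sN}$ measurements to recover every such signal.

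The following heuristic shows the difficulty. After a gradient step on the data term, one sees $x$ plus noise of some size $\nu$ per entry. To keep a narrow spike slightly above the noise, the TV threshold must be comparable to $\nu$. To remove the slow fluctuations of the noise, it must be larger by a power of $N$. No single threshold does both. Reweighting can start with a small threshold and then raise it away from the jumps already found. The task is to prove that missed, misplaced and false jumps do not accumulate.

\subsubsection{Recovery problem and basic assumptions}
Let $(V,E)$ be a connected simple graph with $N\ge2$ vertices, called pixels. Orient each edge $e=(i,i')$ and put $(Tu)_e=u_i-u_{i'}$. For an integer $1\le s\le|E|$, define
\begin{equation}\label{par}
\begin{gathered}
\Delta=\min\{s,\text{maximum degree}\},\qquad J=\lceil\log_4(\Delta N/s)\rceil,\\
\Lambda=\log(\mathrm{e}|E|/s),\qquad K=C_0sJ,\qquad \eta=1/(C_0J).
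\end{gathered}
\end{equation}
Here $C_0\ge20$ is an absolute integer constant, fixed in Lemma \ref{denoise}. Note that $1\le J\le\lceil\log_4N\rceil$. We make the following assumptions.

\textbf{A.1} The data are $b=\Psi x+\xi$, and $S=\supp(Tx)$ has at most $s$ elements.

\textbf{A.2} The function $g:[0,\infty)\to\R$ is concave, nondecreasing and differentiable, with $g'(0)=1$ and $tg'(t)\le1$.

\textbf{A.3} With $\delta=1/(8C_0)$, every $v\in\R^V$ satisfies
\begin{equation}\label{rip}
\big|\|\Psi v\|_2-\|v\|_2\big|\le\delta\sqrt{1+\|Tv\|_0/K}\,\|v\|_2.
\end{equation}

Nothing is assumed about the sizes or positions of the jumps, and $\xi$ is arbitrary. Assumption \textbf{A.2} covers the logarithmic penalty $\log(1+t)$, the Geman penalty $t/(1+t)$ and the exponential (Laplace) penalty $1-\mathrm{e}^{-t}$. Power weights are treated in Section \ref{plane}. Assumption \textbf{A.3} is a form of the cut-restricted isometry property of Xu and Fan \cite{XF}.

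\subsection{Linearization meets reweighting: refining the gray levels}
For weights $w\ge0$, write
\[
\|u\|_w=\sum_ew_e|Tu|_e,\qquad
D_w(y)=\arg\min_u\Big\{\frac12\|u-y\|_2^2+\|u\|_w\Big\}.
\]
Let $[u]_a=a\lfloor u/a+1/2\rfloor$ denote entrywise rounding to the gray levels $a\Z$.

Given $y$ and $\lambda>0$, set $a_j=2^{-j}\sqrt\Delta\,\lambda$, $\varepsilon_j=\eta a_j$ and $\sigma=\eta\lambda^2$. Starting from $U^{-1}=0$, compute for $j=0,\dots,J$
\begin{equation}\label{inner}
w^j_e=\frac{\sigma}{\varepsilon_j}\,g'\Big(\frac{|TU^{j-1}|_e}{\varepsilon_j}\Big),
\qquad U^j=[D_{w^j}(y)]_{a_j},
\end{equation}
and put $\mathcal R_\lambda(y)=U^J$. For the logarithmic penalty, the weights are $\sigma/(|TU^{j-1}|_e+\varepsilon_j)$, as in \cite{CWB}. Decreasing $\varepsilon$ is also classical \cite{BZ,CY}. The added operation is the rounding. It turns a gentle ramp into a few steps, which the weights can detect.

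As in \cite{SJCZ}, we linearize both a quadratic term and the outer function $g$. Here the quadratic term is the data term of (\ref{model}).

\begin{algorithm}[ht]
\caption{Iteratively Linearized Reweighted Total Variation (ILR-TV)}
\begin{algorithmic}
\REQUIRE $s$, $\bar\rho>0$, $\underline\rho\ge0$
\STATE \textbf{Initialization}: $u^0=0$
\FOR{$k=0,1,2,\ldots$}
\STATE $\rho_k=\max\{2^{-k}\bar\rho,\underline\rho\}$, \quad $\lambda_k=\rho_k/\sqrt K$
\STATE $y^k=u^k-\Psi^\top(\Psi u^k-b)$
\STATE $u^{k+1}=\mathcal R_{\lambda_k}(y^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Contribution and Organization}
Our results can be viewed from three sides.
\begin{enumerate}
\item Convergence: ILR-TV converges linearly to the true signal, up to the noise level, without a good initial guess (Theorem \ref{main}).
\item Sampling: $O(sJ\Lambda)=O(s\log^2N)$ Gaussian measurements suffice on every graph (Corollary \ref{gauss}). For images, an unrounded variant with $\mathrm{TV}+\mathrm{TV}^q_\varepsilon$ weights needs only $O(s\Lambda)$, which is optimal for stable recovery (Theorem \ref{twod}).
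\item Computation: every subproblem is convex and can be solved in polynomial time by minimum cuts \cite{Hoch,CD}. Halving the error bound takes $J+1$ subproblems in general, and two for images.
\end{enumerate}
The closest earlier result is that of Xu and Fan \cite{XF}, who obtain $O(s\Lambda)$ on every graph by combinatorial $\alpha$-expansion for the $\ell_0$ penalty. Our outer loop follows theirs. What is new is that reweighting can replace the combinatorial step. Our theorems concern the schemes stated here, and make no claim about the iterates of ILR-ADMM.

Section 2 collects preliminary facts. Section 3 proves the convergence theorem. Section 4 treats random measurements and images, and compares the results with earlier ones. Section 5 concludes.

\section{Preliminaries}
We write $\|\cdot\|=\|\cdot\|_2$, $v(\Omega)=\sum_{i\in\Omega}v_i$ and $\soft(t,a)=\sign(t)(|t|-a)_+$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Section \ref{plane}, where they may depend on $q$.

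\subsection{Weighted total variation denoising}
The next two facts are well known; see \cite{Hoch,CD}. We include short proofs.

\begin{lemma}\label{rof}
(i) The image $[D_w(y)]_a$ minimizes $\frac12\|W-y\|^2+\|W\|_w$ over $W\in(a\Z)^V$.

(ii) We have $\|D_w(y)-D_w(y')\|_\infty\le\|y-y'\|_\infty$.
\end{lemma}
\begin{proof}
Let $u=D_w(y)$. Optimality gives $y-u=T^\top p$, where $|p_e|\le w_e$ and $p_e(Tu)_e=w_e|Tu|_e$.

(i) For every $W$,
\[
\tfrac12\|W-y\|^2+\|W\|_w\ge\tfrac12\|W-y\|^2+\ip{p}{TW}=\tfrac12\|W-u\|^2+\text{const}.
\]
Rounding is monotone, so equality holds at $W=[u]_a$. This point also minimizes the right side over the lattice.

(ii) Let $u'=D_w(y')$, and let $\Omega$ be the set where $u-u'$ is largest. Sum the two optimality conditions over $\Omega$. Edges inside $\Omega$ cancel. An edge joining $i\in\Omega$ to $i'\notin\Omega$ has $u_i-u_{i'}>u'_i-u'_{i'}$, so it contributes at least as much for $u$ as for $u'$. Hence $(y-u)(\Omega)\ge(y'-u')(\Omega)$, and $\max(u-u')\le\|y-y'\|_\infty$. Exchanging $y$ and $y'$ finishes the proof.
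\end{proof}

\subsection{Gaussian estimates}
We call $\Psi$ Gaussian if its entries are independent $\mathcal N(0,1/m)$ variables. The vector $\gamma$ has independent $\mathcal N(0,1)$ entries. The following published results are used only in Section 4.

\begin{lemma}\label{tools}
Let $\Psi$ be Gaussian and $t>0$.

(i) \cite{DS} On a fixed subspace of dimension $d$, with probability at least $1-2\mathrm{e}^{-t^2/2}$, all unit vectors satisfy $|\|\Psi v\|-1|\le(\sqrt d+t)/\sqrt m$.

(ii) \cite{LMPV} For a bounded symmetric set $M$, with probability at least $1-2\mathrm{e}^{-t^2}$,
\[
\sup_{v\in M}\big|\|\Psi v\|-\|v\|\big|\le\frac{C}{\sqrt m}\Big(\E\sup_{v\in M}\ip{\gamma}{v}+t\sup_{v\in M}\|v\|\Big).
\]
\end{lemma}

\begin{lemma}\label{animal}
Let $Q$ be an $L\times L$ square in $\Z^2$. For $\Omega\subseteq Q$, let $\partial\Omega$ be its edge boundary in $\Z^2$, and $\partial_Q\Omega$ its edge boundary within $Q$.

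(i) \cite{BL} If $|\Omega|\le|Q|/2$, then $|\partial_Q\Omega|\ge|\Omega|^{1/2}$.

(ii) \cite[Proposition 2.2 and (11)]{DW} With the maximum taken over nonempty connected $\Omega\subseteq Q$,
\[
\E\max_\Omega|\gamma(\Omega)|/|\partial\Omega|\le C\log^{3/4}(2L).
\]
\end{lemma}
As explained in \cite{DW}, part (ii) goes back to Leighton and Shor and to Talagrand.

\section{Convergence analysis}
The proof has four steps.
\begin{itemize}
\item We split each inner iterate into a part close to $x$ and an excess (Lemma \ref{split}).
\item We prove a descent inequality for the excess, in which the noise terms largely telescope (Lemma \ref{descent}).
\item We count the false jumps (Lemma \ref{count}) and obtain an error bound for $\mathcal R_\lambda$ (Lemma \ref{denoise}).
\item We control the linearization error (Lemma \ref{linear}) and conclude (Theorem \ref{main}).
\end{itemize}
The last step follows \cite{XF}. Comparing each convex stage with the preceding one is an idea from multi-stage convex relaxation \cite{Zhang}. Two further difficulties arise for TV. The intermediate iterates can have far more than $s$ jumps, and losing a constant factor at each of the $J$ stages would cost a power of $N$. The first three steps deal with both.

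Until Lemma \ref{denoise}, fix $y=x+z$ and assume
\begin{equation}\label{noise}
|\ip{z}{v}|\le\lambda^2sJ+\frac{\|v\|^2+\lambda^2\|Tv\|_0}{C_0}\qquad\text{for all }v.
\end{equation}
Since $\mathcal R_\lambda(y)=\lambda\mathcal R_1(y/\lambda)$, we take $\lambda=1$. Then $a_J^2N\le s$, and \textbf{A.2} gives
\begin{equation}\label{weights}
0\le w^j_e\le\frac1{a_j},\qquad w^j_e|TU^{j-1}|_e\le\eta,\qquad
w^j_e=\frac1{a_j}\ \text{ if }(TU^{j-1})_e=0.
\end{equation}
By Lemma \ref{rof}, $U^j$ minimizes $\Phi_j(W)=\frac12\|W-y\|^2+\|W\|_{w^j}$ over $(a_j\Z)^V$. The constants $C$ in Lemmas \ref{descent} and \ref{count} do not depend on $C_0$.

For each pixel, the set
\[
I_j(i)=\{t\in a_j\Z:\ |t-x_i|\le0.6a_j\}
\]
consists of one point or two adjacent points. Let $c^j_i$ be the point of $I_j(i)$ nearest to $U^j_i$. The \emph{excess} is $h^j=U^j-c^j\in(a_j\Z)^V$.

\begin{lemma}\label{split}
(i) At every pixel, $h^j_i(c^j_i-x_i)\ge-0.4a_j|h^j_i|$.

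(ii) For $e\notin S$, we have $|TU^j|_e=|Tc^j|_e+|Th^j|_e$.

(iii) The sets $I_{j-1}(i)$ and $I_j(i)$ cannot both have two points.

(iv) If $|v^j|\le a_j\mathbf 1_{\Omega_j}$ entrywise, then $\|\sum_jv^j\|^2\le4\sum_ja_j^2|\Omega_j|$.
\end{lemma}
\begin{proof}
(i) If $h^j_i>0$, then $c^j_i=\max I_j(i)$, so $c^j_i+a_j>x_i+0.6a_j$. The other sign is symmetric.

(ii) Both endpoints have the same set $I_j$. For a fixed such set, $c^j_i$ and $h^j_i$ are nondecreasing functions of $U^j_i$.

(iii) If $I_{j-1}(i)=\{t,t+2a_j\}$, then $|x_i-t-a_j|\le0.2a_j$. Hence $I_j(i)=\{t+a_j\}$.

(iv) If $j$ is the first index with $i\in\Omega_j$, the sum at pixel $i$ has absolute value at most $2a_j$.
\end{proof}

We introduce some notation:
\begin{gather*}
Z_j=\supp h^j,\qquad H_j=\supp(Th^j)\setminus S,\qquad H=\bigcup_{j=0}^JH_j,\\
A_j=a_j^2|Z_j|,\qquad P_j=\sum_{e\notin S}w^j_e|Th^j|_e,\qquad
X=\|h^J\|^2+\sum_{j=0}^J(A_j+P_j).
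\end{gather*}
The auxiliary function of the proof is $\Gamma_j=\frac12\|h^j\|^2-0.4a_j\|h^j\|_1$. Nonzero entries of $h^j$ have size at least $a_j$, so
\begin{equation}\label{gam}
\Gamma_j\ge0.1\|h^j\|^2\ge0.1A_j.
\end{equation}

\begin{lemma}[Descent]\label{descent}
We have $X\le CsJ+\frac{C}{C_0}(X+|H|)$.
\end{lemma}
\begin{proof}
For any $v$,
\begin{equation}\label{fid}
\tfrac12\|c^j+v-y\|^2-\tfrac12\|c^j-y\|^2=\tfrac12\|v\|^2+\ip{c^j-x}{v}-\ip{z}{v}.
\end{equation}
For $v=h^j$, this is at least $\Gamma_j-\ip{z}{h^j}$, by Lemma \ref{split}(i).

At stage $0$, use $\Phi_0(U^0)\le\Phi_0(c^0)$. All weights equal $1/\sqrt\Delta$. Each pixel meets at most $\Delta$ edges of $S$, so $\sum_{e\in S}|Th^0|_e\le\sqrt{2\Delta s}\,\|h^0\|$. With Lemma \ref{split}(ii),
\[
\Gamma_0+P_0\le\sqrt{2s}\,\|h^0\|+\ip{z}{h^0}.
\]
We have $\|Th^0\|_0\le s+P_0$. Thus (\ref{noise}), (\ref{gam}) and $C_0\ge20$ imply $\|h^0\|\le C\sqrt{sJ}$. Substituting this back gives
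\begin{equation}\label{zero}
\Gamma_0+P_0\le CsJ+\ip{z}{h^0}.
\end{equation}

Now let $j\ge1$. Put $f^{j-1}=a_{j-1}\sign(h^{j-1})$ and
\[
\tilde h=h^{j-1}-f^{j-1}=\soft(h^{j-1},a_{j-1}).
\]
We compare $U^j$ with the lattice image $W=c^j+\tilde h$.

Consider a pixel with $|h^{j-1}_i|=na_{j-1}$ and $n\ge1$. Since $|c^j_i-x_i|\le0.3a_{j-1}$,
\begin{align*}
\tfrac12\tilde h_i^2+(c^j_i-x_i)\tilde h_i
&\le a_{j-1}^2\big[\tfrac12(n-1)^2+0.3(n-1)\big]\\
&\le a_{j-1}^2\big[\tfrac12n^2-0.4n-0.1\big].
\end{align*}
Hence, for $v=\tilde h$, expression (\ref{fid}) is at most $\Gamma_{j-1}-0.1A_{j-1}-\ip{z}{\tilde h}$.

For $e\notin S$, Lemma \ref{split}(ii) gives
\[
|TW|_e-|TU^j|_e\le|T\tilde h|_e-|Th^j|_e,\qquad
|T\tilde h|_e\le|Th^{j-1}|_e\le|TU^{j-1}|_e.
\]
By (\ref{weights}), these edges contribute at most $\eta|H_{j-1}|-P_j$ to $\Phi_j(W)-\Phi_j(U^j)$. For the edges of $S$, observe that
\[
\|W-U^{j-1}\|_\infty=\|c^j-c^{j-1}-f^{j-1}\|_\infty\le3.8a_j.
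\]
Each of them therefore contributes at most $w^j_e|TW|_e\le\eta+7.6\le9$. Minimality of $U^j$ now yields
\begin{equation}\label{step}
\Gamma_j+P_j+0.1A_{j-1}\le\Gamma_{j-1}+\eta|H|+9s+\ip{z}{h^j-h^{j-1}+f^{j-1}}.
\end{equation}

Sum (\ref{step}) over $j=1,\dots,J$ and add (\ref{zero}). Using (\ref{gam}) and $\eta J=1/C_0$, we get
\[
\frac{X}{20}\le CsJ+\frac{|H|}{C_0}+\ip{z}{v},\qquad v=h^J+\sum_{j<J}f^j.
\]
Here $\supp(Tv)\subseteq S\cup H$, and $\|v\|^2\le8X$ by Lemma \ref{split}(iv). Applying (\ref{noise}) to $v$ proves the lemma.
\end{proof}

A jump created at full weight is paid for by some $P_j$. However, the noise may also create many jumps in $c^j$, and these receive small weights at the next stage. The next lemma shows that few of them ever become jumps of the excess.

\begin{lemma}[Counting]\label{count}
There is an edge set $F\supseteq H$ with $\supp(TU^J)\subseteq S\cup F$ and
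\[
|F|\le C(X+sJ)+\frac{C}{C_0}|F|.
\]
\end{lemma}
\begin{proof}
Set $Z_{J+1}=V$ and $P_{J+1}=0$. For $0\le j\le J$, let $E_j$ consist of the edges $e\notin S\cup H_0\cup\dots\cup H_j$ that have an endpoint in $Z_{j+1}$ and satisfy $(Tc^j)_e\ne0$. Put $F=H\cup\bigcup_jE_j$. The definition of $E_J$ gives $\supp(TU^J)\subseteq S\cup F$.

Take $e\in H$, and let $j$ be the first index with $e\in H_j$. If $(TU^{j-1})_e=0$, then $e$ contributes at least $1$ to $P_j$. Otherwise $j\ge1$ and $e\in E_{j-1}$. Therefore
\begin{equation}\label{F}
|F|\le X+\sum_j|E_j|.
\end{equation}

Every $e\in E_j$ has full weight $w^j_e=1/a_j$. This is clear for $j=0$. For $j\ge1$, the common set $I_j$ of its endpoints has two points, so Lemma \ref{split}(iii) gives $(Tc^{j-1})_e=0$. As $e\notin H_{j-1}$, we get $(TU^{j-1})_e=0$.

Fix $j$ and write $Z=Z_{j+1}$. Define
\[
v^+=(\max I_j-c^j)\mathbf 1_Z,\qquad v^-=(\min I_j-c^j)\mathbf 1_Z,\qquad v^j=\tfrac12(v^++v^-).
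\]
We average the two inequalities $0\le\Phi_j(U^j+v^\pm)-\Phi_j(U^j)$. Entrywise, $|v^\pm|\le a_j\mathbf 1_Z$ and $h^jv^\pm\le0$. The average change in the quadratic term is thus at most $1.1a_j^2|Z|-\ip{z}{v^j}$. Each $v^\pm$ has constant sign, so each edge of $S$ contributes at most $1$.

An edge $e\notin S$ contributes at most the average of $w^j_e(|T(c^j+v^\pm)|_e-|Tc^j|_e)$. There are three cases.
\begin{itemize}
\item If no endpoint lies in $Z$, this is zero.
\item If both endpoints lie in $Z$, it equals $-w^j_e|Tc^j|_e$.
\item If exactly one endpoint lies in $Z$, the two numbers $|T(c^j+v^\pm)|_e$ have sum at most $a_j$. The contribution is at most $-w^j_ea_j/2$ when $(Tc^j)_e\ne0$, and at most $w^j_ea_j/2$ otherwise.
\end{itemize}
In particular, every edge of $E_j$ contributes at most $-1/2$.

A positive contribution outside $S$ requires $j<J$, $e\in H_{j+1}$ and $(Tc^j)_e=0$. If $(Th^j)_e\ne0$, then $w^j_ea_j\le w^j_e|Th^j|_e$. If $(Th^j)_e=0$, then $(TU^j)_e=0$, and $w^j_ea_j\le1\le w^{j+1}_e|Th^{j+1}|_e$. These contributions therefore total at most $(P_j+P_{j+1})/2$. We obtain
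\begin{equation}\label{Ej}
|E_j|\le2.2a_j^2|Z_{j+1}|+2s+P_j+P_{j+1}-2\ip{z}{v^j}.
\end{equation}

Finally, $\sum_ja_j^2|Z_{j+1}|\le4X+s$. By Lemma \ref{split}(iv), $v=\sum_jv^j$ satisfies $\|v\|^2\le16X+4s$. An edge outside $S$ on which $v^j$ jumps either has exactly one endpoint in $Z_{j+1}$, or lies inside $Z_{j+1}$ and carries a jump of $c^j$. In both cases it belongs to $F$. Thus $\|Tv\|_0\le s+|F|$. Summing (\ref{Ej}), applying (\ref{noise}) to $v$ and using (\ref{F}) proves the lemma.
\end{proof}

\begin{lemma}[Denoising]\label{denoise}
There is an absolute constant $C_0$ such that \textbf{A.1}, \textbf{A.2} and (\ref{noise}) imply, for $U=\mathcal R_\lambda(x+z)$,
\[
|S\cup\supp(TU)|\le K,\qquad\|U-x\|\le\tfrac12\lambda\sqrt K.
\]
\end{lemma}
\begin{proof}
Take $\lambda=1$ and $Y=X+|F|$. Lemmas \ref{descent} and \ref{count} give $Y\le C_1sJ+(C_1/C_0)Y$ for an absolute $C_1\ge1$. Choose $C_0=\lceil32C_1\rceil$. Then $Y\le2C_1sJ\le K/16$ and $s\le K/32$. Hence $|S\cup F|\le K$, and
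\[
\|U^J-x\|^2\le2\|h^J\|^2+2(0.6a_J)^2N\le K/8+s\le K/4.\qedhere
\]
\end{proof}

\begin{remark}
Lemma \ref{denoise} also gives a global guarantee for a nonconvex projection. Let $x\neq y$ be a best approximation of an arbitrary $y$ with at most $s$ jumps. Then (\ref{noise}) holds with $\lambda=C_0\|y-x\|/(2\sqrt K)$. So $\mathcal R_\lambda(y)$ has $O(s\log N)$ jumps, and its distance from $y$ is at most $(1+C_0/4)\|y-x\|$.
\end{remark}

\begin{remark}
Errors in the subproblems do not accumulate over the outer iterations. It is enough that each $U^j$ be lattice valued and minimize $\Phi_j$ over the lattice up to an additive error $s\lambda^2$. This adds $s$ to each normalized comparison above and changes only $C_0$.
\end{remark}

\begin{lemma}[Linearization error]\label{linear}
Under \textbf{A.3}, if $\|Tu\|_0\le K$, then every $v$ satisfies
\[
|\ip{(I-\Psi^\top\Psi)u+\Psi^\top\xi}{v}|\le(8\delta\|u\|+2\|\xi\|)\sqrt{1+\|Tv\|_0/K}\,\|v\|.
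\]
\end{lemma}
\begin{proof}
The term containing $\xi$ is bounded directly by (\ref{rip}). For the other term, take $\|u\|=\|v\|=1$ and put $\tau=\delta\sqrt{2+\|Tv\|_0/K}$. If $\tau\le1$, apply (\ref{rip}) to $u\pm v$. Polarization gives $|\ip{u}{v}-\ip{\Psi u}{\Psi v}|\le2\tau+\tau^2\le3\tau$. If $\tau>1$, the same quantity is at most $1+2(1+\tau)\le5\tau$. In both cases the claim follows from $5\sqrt2<8$.
\end{proof}

\begin{theorem}[Global recovery]\label{main}
Suppose that \textbf{A.1}--\textbf{A.3} hold, that $\bar\rho\ge\|x\|$, and that $\underline\rho\ge2C_0\|\xi\|$. Then the iterates of ILR-TV satisfy
\[
\|u^k-x\|\le\max\{2^{-k}\bar\rho,\ \underline\rho\},\qquad\|Tu^k\|_0\le K\qquad(k\ge0).
\]
In particular, if $\xi=0$ and $\underline\rho=0$, they converge linearly to $x$.
\end{theorem}
\begin{proof}
We prove by induction that $\|u^k-x\|\le\rho_k$ and $|S\cup\supp(Tu^k)|\le K$. Both hold for $u^0=0$. Assume them for $k$. We have $y^k=x+z$ with
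\begin{equation}\label{z}
z=(I-\Psi^\top\Psi)(u^k-x)+\Psi^\top\xi.
\end{equation}
Since $8\delta\rho_k+2\|\xi\|\le2\rho_k/C_0$ and $\rho_k=\lambda_k\sqrt K$, Lemma \ref{linear} gives
\[
|\ip{z}{v}|\le\frac{2}{C_0}\|v\|\,\lambda_k\sqrt{K+\|Tv\|_0}
\le\frac{\|v\|^2+\lambda_k^2K+\lambda_k^2\|Tv\|_0}{C_0}.
\]
This is (\ref{noise}). Lemma \ref{denoise} yields the support bound for $u^{k+1}$, together with $\|u^{k+1}-x\|\le\rho_k/2\le\rho_{k+1}$.
\end{proof}

\section{Applications and comparisons}
We first apply the analysis to Gaussian data on any graph. We then treat images, where a simpler denoiser gives the optimal sampling order.

\subsection{Performance of ILR-TV on arbitrary graphs}
\begin{corollary}\label{gauss}
(i) If $\Psi$ is Gaussian and $m\ge CsJ\Lambda$, then \textbf{A.3} holds with probability at least $1-4\mathrm{e}^{-cm}$. On this event, Theorem \ref{main} applies to all $x$ with $\|Tx\|_0\le s$ and all $\xi$.

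(ii) Assume \textbf{A.2}. Let $y=x+\nu\gamma$ with $\|Tx\|_0\le s$ and $\nu>0$, and take $\lambda=2C_0\nu\sqrt\Lambda$. With probability at least $1-2\mathrm{e}^{-K\Lambda}$, we have $\|\mathcal R_\lambda(y)-x\|^2\le C\nu^2sJ\Lambda$.
\end{corollary}
\begin{proof}
For each integer $k\ge K$, there are at most $\mathrm{e}^{k\Lambda}$ edge sets of size at most $k$. Since the graph is connected, the images whose jumps lie in one such set form a subspace of dimension at most $k+1$.

(i) Let $m\ge16K\Lambda/\delta^2$. Apply Lemma \ref{tools}(i) with $t=\frac\delta2\sqrt{mk/K}\ge\sqrt{k+1}$. The distortion on all these subspaces is at most $\delta\sqrt{k/K}$, except with probability
\[
\sum_{k\ge K}2\exp\Big(k\Lambda-\frac{\delta^2mk}{8K}\Big)\le4\mathrm{e}^{-\delta^2m/16}.
\]
Taking $k=\max\{K,\|Tv\|_0\}$ gives (\ref{rip}).

(ii) By Gaussian concentration, the projection of $\gamma$ onto one such subspace has norm at most $\sqrt{k+1}+2\sqrt{k\Lambda}$, except with probability $\mathrm{e}^{-2k\Lambda}$. A union bound gives $|\ip{\gamma}{v}|\le4\|v\|\sqrt{\Lambda(K+\|Tv\|_0)}$ for all $v$, with the stated probability. This implies (\ref{noise}), and Lemma \ref{denoise} applies.
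\end{proof}

\subsection{Images: the optimal order with one reweighting}\label{plane}
Let the graph be the $n\times n$ grid, where $n\ge2$ is a power of two, and let $s\le N=n^2$. Then $\|Tv\|\le3\|v\|$. Fix $q\in[0,1)$ and put
\[
\kappa=\Lambda^{1/4},\qquad\varepsilon=\kappa^{-2-1/(1-q)},\qquad
\omega(t)=1+[\kappa^2(t+\varepsilon)]^{q-1}.
\]
For $q>0$, $\omega$ is the derivative of the concave penalty $t+q^{-1}\kappa^{2q-2}(t+\varepsilon)^q$. For $q=0$, the power becomes a logarithm. The function $\omega$ is decreasing, and
\begin{equation}\label{omega}
1\le\omega\le2\kappa,\quad\omega(\varepsilon)\ge1+\kappa/2,\quad
\omega(\kappa^{-2})\le2,\quad t\omega(t)\le2t+\kappa^{-2}.
\end{equation}
The last inequality uses $r^q\le1+r$. We replace $\mathcal R_\lambda$ by two unrounded steps, the first with all weights equal to $\lambda$:
\begin{equation}\label{two}
\tilde u=D_\lambda(y),\qquad w_e=\lambda\,\omega(|T\tilde u|_e/\lambda),\qquad\mathcal S_\lambda(y)=D_w(y).
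\end{equation}
Its output need not be exactly gradient sparse, so we measure errors by
\begin{align*}
\phi_1(v)&=\sqrt s\|v\|+\|Tv\|_1+\varepsilon\|v\|_1,\\
\phi_2(v)&=\sqrt s\|v\|+\|Tv\|_1+\kappa\min_{|B|\le23s/\varepsilon}\sum_{e\notin B}|Tv|_e,
\end{align*}
and set $\phi=\min\{\phi_1,\phi_2\}$. These functions are even and positively homogeneous.

\begin{lemma}\label{twostep}
There is an absolute constant $C_2$ with the following property. If $\|Tx\|_0\le s$ and $|\ip{z}{v}|\le\lambda\phi(v)/8$ for all $v$, then $\phi_2(\mathcal S_\lambda(x+z)-x)\le C_2s\lambda$.
\end{lemma}
\begin{proof}
Take $\lambda=1$. The function $\phi_1/8$ is the support function of a sum of two compact convex sets. Hence $z=z'+z''$, where $\|z''\|_\infty\le\varepsilon/8$ and $\ip{z'}{v}\le(\sqrt s\|v\|+\|Tv\|_1)/8$ for all $v$. Let $d=D_1(x+z')-x$. Optimality gives
\[
\|d\|^2\le\ip{z'}{d}+2\sum_{e\in S}|Td|_e-\|Td\|_1\le\tfrac{49}{8}\sqrt s\|d\|-\tfrac78\|Td\|_1.
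\]
Thus $\|d\|\le7\sqrt s$ and $\|Td\|_1\le11s$. By Lemma \ref{rof}(ii), $\|\tilde u-x-d\|_\infty\le\varepsilon/8$.

The set $B=S\cup\{e:|Td|_e>\varepsilon/2\}$ has at most $23s/\varepsilon$ elements. Outside $B$ we have $|T\tilde u|_e\le\varepsilon$, so $w_e\ge1+\kappa/2$. Consequently,
\begin{equation}\label{dom}
\phi_2(v)\le\sqrt s\|v\|+\|Tv\|_1+\kappa\sum_{e\notin B}|Tv|_e\le\sqrt s\|v\|+2\|v\|_w.
\end{equation}

The first step may have missed true jumps, so $x$ itself may be expensive for the weights $w$. We compare instead with
\[
\bar x=x+h,\qquad h=\soft(\tilde u-x,1/\kappa).
\]
Since $\varepsilon\le\kappa^{-3}$, we have $|h|\le|d|$ entrywise, and $h_i\ne0$ implies $|d_i|\ge7/(8\kappa)$. Hence $\|h\|\le7\sqrt s$, $\|h\|_0\le64s\kappa^2$ and $\|Th\|_0\le256s\kappa^2$. Outside $S$, we have $|T\bar x|_e=|Th|_e\le|T\tilde u|_e\le|Td|_e+\varepsilon/4$. Summing the last bound of (\ref{omega}) over $\supp(Th)\setminus S$ gives
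\begin{equation}\label{off}
\sum_{e\notin S}w_e|Th|_e\le2\|Td\|_1+256s\kappa^2(\varepsilon/2+\kappa^{-2})\le406s.
\end{equation}
Let $S_1=\{e\in S:|T\tilde u|_e\ge\kappa^{-2}\}$. On $S_1$ we have $w_e\le2$. On $S\setminus S_1$, the bound $\|\bar x-\tilde u\|_\infty\le1/\kappa$ gives $|T\bar x|_e\le3/\kappa$, so $w_e|T\bar x|_e\le6$. Altogether, $\sum_{e\notin S_1}w_e|T\bar x|_e\le412s$.

Put $v=\mathcal S_1(x+z)-\bar x$. Optimality and (\ref{dom}) yield
\begin{align*}
\|v\|^2&\le\ip{z-h}{v}+\|\bar x\|_w-\|\bar x+v\|_w\\
&\le\ip{z-h}{v}-\|v\|_w+2\sum_{e\in S_1}w_e|Tv|_e+824s\\
&\le20\sqrt s\|v\|-\tfrac34\|v\|_w+824s.
\end{align*}
So $\|v\|^2+\|v\|_w$ is at most an absolute multiple of $s$. Apply the first inequality of (\ref{dom}) to $v+h$. The terms in $v$ are bounded by the second inequality. The terms in $h$ are bounded by (\ref{off}), $\|h\|\le7\sqrt s$ and $\sum_{e\in S}|Th|_e\le21s$.
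\end{proof}

\begin{lemma}[Width]\label{width}
We have $\E\sup\{\ip{\gamma}{v}:\phi(v)\le1\}\le C\sqrt\Lambda$.
\end{lemma}
\begin{proof}
Let $Q$ be an $L\times L$ square. Let $X_Q$ be the supremum of $\sum_{i\in Q}\gamma_iv_i$ over mean-zero images on $Q$ of total variation at most one. Write such an image, minus a median $\mu$, as an integral of signed indicators of level sets. These sets have size at most $|Q|/2$, and their boundary sizes in $Q$ integrate to at most one. Lemma \ref{animal}(i) gives $\|v\|\le\|v-\mu\|\le1$ and $|\mu|\le1/L$. In particular, $X_Q$ is $1$-Lipschitz in $\gamma$.

Each such level set satisfies $|\partial\Omega|\le7|\partial_Q\Omega|$. Indeed, at most $|\partial_Q\Omega|$ rows and columns are partly filled by $\Omega$, and at most $2|\Omega|/L\le2|\partial_Q\Omega|$ are full. Each contributes at most two edges leaving $Q$. Splitting the level sets into connected components, we get
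\[
X_Q\le7\max_{\Omega\text{ connected}}\frac{|\gamma(\Omega)|}{|\partial\Omega|}+\frac{|\gamma(Q)|}{L}.
\]
Hence $\E X_Q\le C\log^{3/4}(2L)$ by Lemma \ref{animal}(ii).

Let $L\le n$ be a power of two, tile the grid by such squares, and let $\Pi_L$ average over each square. Call $Q$ bad if $X_Q>\E X_Q+2\sqrt\Lambda$. This has probability at most $\mathrm{e}^{-2\Lambda}$. Let $\zeta_1$ be the norm of $\gamma$ restricted to the bad squares. The Cauchy--Schwarz inequality gives $\E\zeta_1^2\le\sqrt3N\mathrm{e}^{-\Lambda}\le s$, and for every $v$,
\begin{equation}\label{fine}
\ip{\gamma}{v-\Pi_Lv}\le C\big(\log^{3/4}(2L)+\sqrt\Lambda\big)\|Tv\|_1+\zeta_1\|v\|.
\end{equation}
The $N/L^2$ numbers $\gamma'_Q=\gamma(Q)/L$ are standard Gaussian. With $\zeta_2=\|\soft(\gamma',\sqrt{2\Lambda})\|$, we have $\E\zeta_2^2\le N\mathrm{e}^{-\Lambda}\le s$, and
\begin{equation}\label{coarse}
\ip{\gamma}{\Pi_Lv}\le\min\big\{\|\gamma'\|\|v\|,\ \sqrt{2\Lambda}\|v\|_1/L+\zeta_2\|v\|\big\}.
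\end{equation}

We use two values of $L$. First take $N/(4s)<L^2\le N/s$ and the first bound in (\ref{coarse}). Next take the least power of two $L\ge\kappa/\varepsilon$ and the second bound. If this exceeds $n$, take $L=n$ and the first bound instead. For the second value, $\log^{3/4}(2L)\le C\sqrt\Lambda$, because $\kappa/\varepsilon$ is a fixed power of $\Lambda$. We obtain a random variable $\zeta\ge0$ with $\E\zeta\le C\sqrt s$ such that, for all $v$,
\begin{align}
\ip{\gamma}{v}&\le C\sqrt\Lambda\,\kappa\|Tv\|_1+\zeta\|v\|,\label{wa}\\
\ip{\gamma}{v}&\le C\sqrt\Lambda\big(\|Tv\|_1+(\varepsilon/\kappa)\|v\|_1\big)+\zeta\|v\|.\label{wb}
\end{align}

If $\phi_1(v)\le1$, apply (\ref{wb}). If $\phi_2(v)\le1$, put $a=\varepsilon/(\kappa s)$, $v''=\soft(v,a)$ and $v'=v-v''$. Then
\[
\kappa\|Tv'\|_1\le1+2a\kappa\cdot23s/\varepsilon=47,\qquad
\|Tv''\|_1\le1,\qquad\|v''\|_1\le\|v\|^2/a\le\kappa/\varepsilon.
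\]
Apply (\ref{wa}) to $v'$ and (\ref{wb}) to $v''$. In both cases $\ip{\gamma}{v}\le C\sqrt\Lambda+2\zeta/\sqrt s$, and taking expectations proves the lemma.
\end{proof}

\begin{theorem}[Optimal sampling for images]\label{twod}
Let $\Psi$ be Gaussian with $m\ge Cs\Lambda$. In Algorithm 1, use
\[
\lambda_k=\frac{2\rho_k}{C_2\sqrt s},\qquad u^{k+1}=\mathcal S_{\lambda_k}(y^k).
\]
With probability at least $1-2\mathrm{e}^{-cm}$, the following holds for all $x$ and $\xi$ satisfying \textbf{A.1}. If $\bar\rho\ge\|x\|$ and $\underline\rho\ge16C_2\|\xi\|$, then
\[
\|u^k-x\|\le4\max\{2^{-k}\bar\rho,\ \underline\rho\}\qquad(k\ge0).
\]
\end{theorem}
\begin{proof}
We may assume $C_2\ge1$. The set $M=\{v:\phi(v)\le\sqrt s\}$ is symmetric, contains $0$ and lies in the unit ball. Let $\tau=1/(96C_2)$. By Lemmas \ref{width} and \ref{tools}(ii), with the stated probability, $|\|\Psi v\|-\|v\||\le\tau$ on $M+M$. Polarization and homogeneity then give, for all $u,v$,
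\[
|\ip{(I-\Psi^\top\Psi)u}{v}|\le3\tau\phi(u)\phi(v)/s,\qquad\|\Psi v\|\le2\phi(v)/\sqrt s.
\]
We show by induction that $\phi_2(u^k-x)\le4\sqrt s\rho_k$, which implies the theorem. For $k=0$, we have $\phi_2(x)\le4\sqrt s\|x\|$. If the bound holds for $k$, the vector $z$ of (\ref{z}) satisfies
\[
|\ip{z}{v}|\le(12\tau\rho_k+2\|\xi\|)\frac{\phi(v)}{\sqrt s}\le\frac{\lambda_k}{8}\phi(v).
\]
Lemma \ref{twostep} gives $\phi_2(u^{k+1}-x)\le2\sqrt s\rho_k\le4\sqrt s\rho_{k+1}$.
\end{proof}

\begin{remark}
For $4\le s\le cN$, the standard packing argument shows that this order cannot be improved by any stable method. There are $\exp(cs\Lambda)$ unit images with $\lfloor s/4\rfloor$ nonzero pixels and mutual distances at least $1/2$. By Markov's inequality, with probability at least $1/2$, at least half of them satisfy $\|\Psi x\|\le2$. If a decoder always has error at most $C\|\xi\|$, their measurements must be $1/(2C)$-separated. Comparing volumes gives $\exp(cs\Lambda)\le2(1+8C)^m$.
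\end{remark}

\subsection{Comparisons with other classical methods}
Table 1 lists numbers of Gaussian measurements for uniform recovery. On the path, reweighting replaces a necessary power of $N$ by a squared logarithm. Convex TV achieves a polylogarithmic bound there when the jumps are well separated \cite{GMS}, whereas Corollary \ref{gauss} needs no separation. On the grid, Theorem \ref{twod} matches the order of $\alpha$-expansion. Each sweep of that method solves a minimum cut for every level of a fixed gray scale, whereas (\ref{two}) solves two convex problems.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Method & Path & Square grid & Any graph\\
\midrule
Convex TV \cite{CX,NW} & $\Omega(\sqrt{sN})$ & $O(s\log^3N)$ & --\\
$\ell_0$ with $\alpha$-expansion \cite{XF} & $O(s\Lambda)$ & $O(s\Lambda)$ & $O(s\Lambda)$\\
Reweighted TV (this paper) & $O(s\Lambda^2)$ & $O(s\Lambda)$ & $O(s\Lambda\log N)$\\
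\bottomrule
\end{tabular}
\caption{Numbers of measurements, with $\Lambda=\log(\mathrm{e}|E|/s)$.}
\end{table}

\section{Conclusion}
We have shown that linearization and reweighting can recover the true signal, including in regimes where convex TV provably fails. The number of measurements is $O(s\log^2N)$ on every graph and is of optimal order for images.

The parameters require upper bounds on $s$, $\|x\|$ and $\|\xi\|$. The constants are not optimized, and we report no experiments. The isometry assumption excludes severe blurs. It remains open whether the rounding and the extra logarithm can be removed on general graphs.

\end{document}
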